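# The Semidefinite Complexity of Overcomplete Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tensor decomposition can be posed as nuclear norm minimization over measures and then relaxed to a semidefinite program. We determine how large that program must be. For an $n\times n\times n$ tensor with $r\le n^{2-\varepsilon}$ random rank-one factors, the Lasserre relaxation of order $O(1+r^2\log n/n^3)$ recovers the decomposition exactly, whatever the coefficients. Conversely, for coefficients of comparable size, every semidefinite relaxation of the nuclear norm fails unless its size is $\exp(\Omega(r^2/(n^3\log^6 n)))$. The lower bound is unconditional. Thus the phase transition at order $d$ occurs at rank $n^{3/2}\sqrt d$, up to logarithmic factors, and no other relaxation of the same size does better by more than such factors.**

## I. Introduction

A third-order tensor can determine its rank-one factors even when they far outnumber the dimension, which makes tensors useful in source separation and latent variable learning. Li, Prater, Shen and Tang [1], [2] proposed to find such *overcomplete* decompositions by minimizing the mass of a measure with prescribed moments. Their guarantee covers rank $r=O(n^{17/16}/\operatorname{polylog} n)$. Since the program is infinite-dimensional, they relaxed it by the Lasserre hierarchy [3], as Tang and Shah [4] did for symmetric tensors. In their small experiments the lowest relaxation found at most $n$ factors. This work answers the question that remains: how many factors can a relaxation of a given size recover?

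The best exactness result we know is due to Kivva and Potechin [5], who showed that degree four suffices for $r\le n^{3/2}/\operatorname{polylog} n$. For symmetric tensors, other sum-of-squares algorithms recover the factors approximately in that range [6], [7]. Jha, Mazzali and Xu [8] extended approximate recovery to rank about $n^{3/2}\sqrt d$ in time $n^{\tilde O(d)}$. They maximize a polynomial and round the result, and do not address exactness of the measure program.

On the negative side, Wein [9] proved that low-degree polynomials fail above rank $n^{3/2}$. He noted that it was unclear how a sum-of-squares lower bound could address decomposition. Such bounds are known for tensor PCA [10], tensor completion [11], non-Gaussian component analysis [12] and refutation of rank bounds [13]. The measure program makes the question precise for decomposition, because a relaxation of it can return the true measure only if its optimal value is correct.

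We prove exactness along the hierarchy and a matching lower bound for all semidefinite relaxations. Section II fixes the model, and Section III states the results. Section IV constructs the dual certificate. Section V proves the lower bound, and Section VI concludes.

## II. Signal Model and Problem Setup

Let $u_p,v_p,w_p$, $p\le r$, be independent and uniform on $\mathbb S^{n-1}$, and collect them in $n\times r$ matrices $U,V,W$. We observe
$$T=\sum_{p=1}^r\lambda_pa_p,\qquad a_p=u_p\otimes v_p\otimes w_p,\qquad \lambda_p>0.\tag{1}$$
For $(x,y,z)\in\mathbb K=(\mathbb S^{n-1})^3$ write $\xi=x\otimes y\otimes z$, and let $\mathcal A$ be the set of these tensors. The program of [1] is
$$\|T\|_*=\min\Big\{\mu(\mathbb K):\ \mu\ge0,\ \int\xi\,d\mu=T\Big\}.\tag{2}$$

Its *Lasserre relaxation of order $d$* replaces $\mu$ by a linear functional $\mathcal L$ on polynomials of degree at most $2d$ in $(x,y,z)$. The functional must be nonnegative on squares and vanish on multiples of $|x|^2-1$, $|y|^2-1$ and $|z|^2-1$. One solves
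$$\text{minimize }\mathcal L(1)\ \text{ subject to }\ \mathcal L(\xi)=T.\tag{3}$$

More generally, a *semidefinite relaxation of size $M$* is a set $\mathcal R\supseteq\mathcal A$ that is a linear image of an affine slice of the $M\times M$ positive semidefinite (PSD) cone. It may depend on $n$, $r$ and $\lambda$, but not on the factors. Its value is
$$\|T\|_{\mathcal R}=\inf\{t>0:T\in t\mathcal R\}\le\|T\|_*.$$
Program (3) is an example with $M\le(3n+1)^d$.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $C,c$ for positive constants.

## III. Main Theorems

A heuristic suggests the threshold. The natural approximate certificate $\sum_pa_p$ has entries of variance $r/n^3$. For a Gaussian tensor with this variance, order $d$ certifies a spectral norm of about $\sqrt{r/n^3}\,n^{3/4}d^{-1/4}$. This is below the value $1$ required at the factors when $r\ll n^{3/2}\sqrt d$. Although $T$ is not Gaussian, the prediction is correct in both directions.

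**Theorem 1:** Fix $\varepsilon\in(0,1)$. Suppose that
$$r\le n^{2-\varepsilon},\qquad d\ge C_\varepsilon\Big(1+\frac{r^2\log n}{n^3}\Big).$$
With probability at least $1-C_\varepsilon n^{-10}$, the following holds for all positive $\lambda$ simultaneously. Both (2) and (3) have value $\sum_p\lambda_p$, and every optimal solution of (3) satisfies
$$\mathcal L(F(\xi))=\sum_p\lambda_pF(a_p)\quad\text{for all polynomials $F$ of degree at most }d/5.\tag{4}$$

In particular the solution contains $\sum_p\lambda_pa_p^{\otimes3}$. The $a_p$ are linearly independent, so simultaneous diagonalization recovers them and their coefficients exactly.

**Theorem 2:** Let $n,M\ge3$, let $r$ and $\lambda$ be arbitrary, and let $\mathcal R$ be any semidefinite relaxation of size $M$. With probability at least $1-\exp(-n^{3/2}/2)$,
$$\|T\|_{\mathcal R}\le C\,n^{3/4}(\log M)^{1/4}(\log n)^{3/2}\Big(\sum_p\lambda_p^2\Big)^{1/2}.\tag{5}$$

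Comparing (5) with $\sum_p\lambda_p$ locates the transition.

**Corollary 1:** Fix $0<\alpha<1/2$, let $r=\lfloor n^{3/2+\alpha}\rfloor$, and suppose $\max_p\lambda_p/\min_p\lambda_p$ is bounded. Then:

1) The least order at which (3) is exact with high probability lies between $c\,n^{2\alpha}/\log^7n$ and $C\,n^{2\alpha}\log n$.
2) The least size of any semidefinite relaxation that is exact with high probability is $\exp(n^{2\alpha+o(1)})$.
3) If $\log M=o(n^{2\alpha}/\log^6n)$, then $\|T\|_{\mathcal R}=o(\|T\|_*)$ with high probability.

Theorem 1 rests on a dual certificate whose boundedness has a sum-of-squares proof. Write $g\sqsubseteq h$ if $h-g$ is a sum of squares modulo the sphere equations. Put
$$\zeta=y\otimes z,\qquad \kappa_p=v_p\otimes w_p,\qquad K=[\kappa_1\cdots\kappa_r],\qquad\Gamma=K^\top K.$$
Let $\Pi$ project onto the range of $K$, and define the polynomials
$$(c_1,\dots,c_r)^\top=\Gamma^{-1}K^\top\zeta,\qquad \mathcal D=|\zeta-\Pi\zeta|^2.$$
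We identify a tensor $Q$ with its $n\times n^2$ unfolding, so that $Q\zeta=Q(\cdot,y,z)$.

**Proposition 1:** Let $n\le r\le n^{2-\varepsilon}$. With probability at least $1-C_\varepsilon n^{-10}$, the matrix $\Gamma$ is invertible and there is a tensor $Q$ with $QK=U$ such that
$$\tfrac12|x-Q\zeta|^2+\tfrac14\mathcal D\ \sqsubseteq\ 1-\langle Q,\xi\rangle,\qquad \sum_{p\ne q}c_p^2c_q^2\sqsubseteq8\mathcal D.\tag{6}$$
The polynomial identities behind (6) have degree $O_\varepsilon(1+r^2\log n/n^3)$.

*Proof of Theorem 1:* If $r<n$, add random factors with zero coefficients. Take $C_\varepsilon\ge20$ large enough for (6) to apply to $\mathcal L$. Every feasible $\mathcal L$ then satisfies $\mathcal L(1)\ge\langle Q,T\rangle=\sum_p\lambda_p$, and the true measure attains this value.

For an optimal $\mathcal L$, (6) gives $\mathcal L(g^2)=0$ whenever $g$ is an entry of $x-Q\zeta$, an entry of $\zeta-\Pi\zeta$, or a product $c_pc_q$ with $p\ne q$. By Cauchy–Schwarz, $\mathcal L(gh)=0$ for $\deg h\le d$. Modulo these polynomials and the sphere equations,
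$$\xi\equiv\Big(\sum_pc_pu_p\Big)\otimes\Big(\sum_pc_p\kappa_p\Big)\equiv\sum_pc_p^2a_p,\qquad\sum_pc_p^2\equiv1,\qquad c_p^4\equiv c_p^2.$$
Hence $F(\xi)\equiv\sum_pc_p^2F(a_p)$, by an identity of degree at most $4\deg F+4\le d$. Linear $F$ and the independence of the $a_p$ give $\mathcal L(c_p^2)=\lambda_p$. This proves (4). ∎

## IV. Construction of the Dual Certificate

We use the minimal-energy certificate of [1]. The proof of Proposition 1 has four steps:

1) Bounding a Gaussian model of the certificate at every level of the hierarchy.
2) Comparing dependent coefficient matrices with independent Gaussian ones.
3) Applying the comparison to the certificate.
4) Turning the resulting approximate bound into the exact inequality (6).

Throughout this section $n$ is large, $C_0$ is a large constant, and
$$\eta=\frac{\sqrt r}{n}\le n^{-\varepsilon/2},\qquad\theta=n^{-\varepsilon/4},\qquad m=\Big\lceil \frac{C_0r^2\log n}{n^3}\Big\rceil,$$
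$$\Delta_k=\frac{r\sqrt{\log n}}{n^{3/2}\sqrt{k+1}}+\sqrt{\frac{(k+1)\log n}{n}}\qquad(0\le k\le m).$$
The second term of $\Delta_k$ is $o(1)$.

Write $X\prec b$ if $\|X\|_{L^q}\le n^\nu b$ for all fixed $q\ge2$ and $\nu>0$ and all large $n$, uniformly in any indices present. This relation is preserved by products and by maxima of polynomially many variables. It implies $X\le n^\nu b$ outside probability $O(n^{-100})$.

A *Gaussian array* is an $n\times r$ matrix with independent $N(0,1/n)$ entries. Its column norms are $\prec1$, inner products of independent columns are $\prec n^{-1/2}$, and its squared norm is $\prec r/n$. The same holds for $U,V,W$, whose squared norms are at most $Cr/n$ outside probability $e^{-cn}$.

We use four published inequalities. In the first three, the matrices have dimensions at most $D$.

**(F1)** [14] If $X_1,\dots,X_n$ are independent, centered and symmetric, with $\|\mathbb EX_i^j\|\le j!R^j$ for $j\ge2$, then $\|\sum X_i\|\le CR(\sqrt{n\Lambda}+\Lambda)$ outside probability $2De^{-\Lambda}$.

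**(F2)** [14] For independent standard Gaussians $g_i$, the $L^q$ norm of $\|\sum g_iA_i\|$ is at most $C\sqrt{q+\log D}\,\max(\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|)^{1/2}$.

**(F3)** [15] For independent PSD $X_i$, the $L^q$ norm of $\|\sum X_i\|$ is at most $C\|\sum\mathbb EX_i\|+C(q+\log D)\big\|\max_i\|X_i\|\big\|_{L^q}$.

**(F4)** (Maurey–Pisier [16]) If $\omega,\omega'$ are independent copies of a centered Gaussian vector and $F$ is a smooth map into a normed space, then $\|F(\omega)-\mathbb EF\|_{L^q}\le\frac\pi2\|DF(\omega)\omega'\|_{L^q}$.

### A. The Gaussian Model

Let $s=|y|^2|z|^2$. For biquadratic forms, write $g\le_kh$ if $s^k(h-g)$ is a sum of squares in $\mathbb R[y,z]$. Let $\|Y\|_{(k)}^2$ be the least $t$ with $|Y\zeta|^2\le_kts$. This defines a norm on tensors, bounded by the operator norm of the unfolding.

The next lemma applies the bosonic form [17] of the Kikuchi matrices [18] to the quartic used in [6].

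**Lemma 1:** Let $A,B$ be fixed $n\times r$ matrices with columns of norm at most $1$, let $Z$ be a Gaussian array, and set $Y=\sum_pZ_p\otimes A_p\otimes B_p$. Put
$$\sigma^2=\frac{2\max(\|A\|^2,\|B\|^2)}{k+1}+\Big\|\sum_pA_pA_p^\top\otimes B_pB_p^\top\Big\|.$$
Outside probability $8n^{2k+2}e^{-\Lambda}$,
$$|Y\zeta|^2\le_k\sum_p\langle A_p\otimes B_p,\zeta\rangle^2+C\sigma^2\big(\sqrt{\Lambda/n}+\Lambda/n\big)s.$$

*Proof:* Let $h=\lfloor k/2\rfloor$ and let $\mathcal S^j$ be the space of symmetric $j$-tensors. Define $b(v):\mathcal S^{j+1}\to\mathcal S^j$ by $b(v)y^{\otimes(j+1)}=\sqrt{j+1}\langle v,y\rangle y^{\otimes j}$. Then $b(v)^\top b(v)$ is the sum of $vv^\top$ over the tensor positions, and $b(v)b(v)^\top=|v|^2I+b(v)^\top b(v)$. Put
$$J_p=\frac{b(A_p)^\top\otimes b(B_p)}{h+1}:\mathcal S^h\otimes\mathcal S^{h+1}\to\mathcal S^{h+1}\otimes\mathcal S^h,\qquad G_p=\begin{pmatrix}0&J_p\\J_p^\top&0\end{pmatrix}.$$
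The two identities for $b$ give
$$\Big\|\sum_pJ_pJ_p^\top\Big\|\le\frac{\|A\|^2}{h+1}+\Big\|\sum_pA_pA_p^\top\otimes B_pB_p^\top\Big\|,$$
and similarly for $\sum_pJ_p^\top J_p$. Thus $\|\sum_pG_p^2\|\le\sigma^2$.

Let $H_i=\sum_pZ_{ip}G_p$ and $X_i=H_i\otimes H_i-\mathbb E(H_i\otimes H_i)$. Expand $\mathbb EX_i^j$ into $2^j$ words in $H_i\otimes I$, $I\otimes H_i$ and the mean. Expand each word into at most $(2j-1)!!$ Wick pairings, as in [19]. A pairing is $n^{-j}$ times a product of $2j$ operators. At one end of each pair, the column $\sum_pe_p\otimes G_p$ attaches an index. At the other end, the corresponding row removes it. Each of these operators has norm at most $\sigma$, so
$$\|\mathbb EX_i^j\|\le j!\,(4\sigma^2/n)^j.$$
By (F1), $X=\sum_iX_i$ has norm at most $C\sigma^2(\sqrt{\Lambda/n}+\Lambda/n)$ with the stated probability.

Finally let $\psi=(y^{\otimes(h+1)}\otimes z^{\otimes h},0)$ and $\psi'=(0,y^{\otimes h}\otimes z^{\otimes(h+1)})$. Then
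$$\langle\psi\otimes\psi',X(\psi'\otimes\psi)\rangle=s^{2h}\big(|Y\zeta|^2-\mathbb E|Y\zeta|^2\big),\qquad|\psi\otimes\psi'|^2=s^{2h+1}.$$
Subtracting the first expression from $\|X\|s^{2h+1}$ gives a PSD quadratic form in $(\psi\otimes\psi',\psi'\otimes\psi)$, hence a sum of squares. If $k$ is odd, multiply by $s$. ∎

### B. Decoupling

Generate $U,V,W$ by normalizing the columns of three independent Gaussian arrays $\omega=(G^1,G^2,G^3)$. An *array of mode $i$ and scale $b$* is a bounded function $A(\omega)\in\mathbb R^{n\times r}$, smooth where no column of $\omega$ vanishes, with these properties:

- $\|DA(\omega)\|\prec b$, using Frobenius norms on both sides.
- Negating the $p$th columns of two of $G^1,G^2,G^3$ negates $A_p$ if $G^i$ is one of the two, and changes nothing else.
- Negating all of $G^j$ negates $A$ if $j=i$, and leaves it unchanged otherwise.

Thus $U,V,W$ have modes $1,2,3$ and scale $1$.

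**Lemma 2:** Let the arrays below have scale $1$. Suppose $A,B,C$ have distinct modes, and $B',C'$ have distinct modes.

(a) The two block matrices with zero diagonal and $(p,q)$ blocks
$$\langle B'_p,B_q\rangle\langle C'_p,C_q\rangle I_n\qquad\text{and}\qquad\langle C'_p,C_q\rangle B_qB_p'^\top$$
have norms $\prec\eta$.

(b) $\max_p\big\|\sum_{q\ne p}\langle C'_p,C_q\rangle A_qB_q^\top\big\|\prec\eta$.

(c) $\big\|\sum_qA_q\otimes B_q\otimes C_q\big\|_{(k)}^2\prec1+\Delta_k$ for $k\le m$.

(d) $\max_p|A_p|\prec1$.

*Proof:* Each quantity is a norm of a multilinear function $\Psi$ of at most four arrays, squared in (c).

*Means vanish.* Fix any proper subset of the arguments at constant values. We claim that $\Psi$ then has mean zero. In a term of (a), one of the indices $p,q$ carries one or two random factors, of distinct modes. A suitable double sign change at that index negates the term. The same argument at index $p$ handles (b) when $C'$ is random. In all other cases, negating one $G^j$ negates $\Psi$.

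*Reduction to independent arrays.* Apply (F4). Its proof integrates along circles that almost surely avoid vanishing columns, so our smoothness assumption suffices. The derivative of $\Psi$ is a sum of terms in which one argument $A$ is replaced by $DA(\omega)\omega'$. Given $\omega$, this is a centered Gaussian with covariance at most $\|DA(\omega)\|^2I/n$. By Jensen's inequality, replacing it by $\|DA(\omega)\|Z$, with $Z$ a fresh Gaussian array, can only increase moments. Hölder's inequality removes the factor $\|DA(\omega)\|\prec1$. Condition on $Z$ and repeat. After at most four rounds, all arguments are independent Gaussian arrays. It remains to treat that case.

*Gaussian estimates.* Part (d) is immediate. Part (b) follows from (F2), applied to $C$ with the other arrays fixed; the variance is $\prec n^{-1}\cdot r/n$. For (c), (F3) gives $\|\sum_qB_qB_q^\top\otimes C_qC_q^\top\|\prec1$. Rescale $B,C$ by their largest column norms, apply Lemma 1, and integrate its tail bound.

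In (a), the blocks are $X_p^\top Y_q$, where $Y_q=I\otimes B_q\otimes C_q$ and $X_p$ is $I\otimes B'_p\otimes C'_p$ or $B'_p\otimes I\otimes C'_p$. Every block has norm $\prec n^{-1/2}\le\eta$, so we may restore the diagonal. Also $\mathbb EX_pX_p^\top=\mathbb EY_qY_q^\top=I/n^2$. With $Y=[Y_1\cdots Y_r]$, three uses of (F3), the last two conditional, give
$$\|Y\|^2\prec1,\qquad\|X_p^\top Y\|^2\prec\frac r{n^2}+\frac1n,\qquad\Big\|\sum_pY^\top X_pX_p^\top Y\Big\|\prec\eta^2.\qquad∎$$

For arrays of other scales, the lemma applies after dividing each by its scale.

### C. The Minimal-Energy Certificate

Let $P_p$ project onto the tangent space
$$\mathbb R^n\otimes v_p\otimes w_p+u_p\otimes\mathbb R^n\otimes w_p+u_p\otimes v_p\otimes\mathbb R^n.$$
Explicitly,
$$P_pY=\alpha_p\otimes v_p\otimes w_p+u_p\otimes\beta_p\otimes w_p+u_p\otimes v_p\otimes\gamma_p,\tag{7}$$
where $\alpha_p=(I-\frac23u_pu_p^\top)Y(\cdot,v_p,w_p)$, and $\beta_p,\gamma_p$ are defined likewise. We solve the interpolation equations $P_pQ=a_p$ by a Neumann series:
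$$t_p^0=a_p,\qquad Y_p^j=\sum_{q\ne p}t_q^j,\qquad t_p^{j+1}=-P_pY_p^j,\qquad Q=\sum_{j\ge0}\sum_pt_p^j.$$
Let $\alpha^j,\beta^j,\gamma^j$ collect the coefficients of the $t_p^j$ in (7).

**Lemma 3:** For each fixed $j$, these are arrays of modes $1,2,3$ and scale $\eta^j$.

*Proof:* Both kinds of sign change fix every $P_p$. The first kind fixes every $t_p^j$, and the second negates every $t_p^j$. This gives the modes.

The scale is clear for $j=0$. For the induction step, $\alpha_p^{j+1}$ is a sum of three terms
$$-\big(I-\tfrac23u_pu_p^\top\big)\sum_{q\ne p}A_q\langle B_q,v_p\rangle\langle C_q,w_p\rangle,\tag{8}$$
with $(A,B,C)$ equal to $(\alpha^j,V,W)$, $(U,\beta^j,W)$ or $(U,V,\gamma^j)$. In each case the scales multiply to $\eta^j$.

Differentiate (8). The derivatives in the displayed $u_p,v_p,w_p$ are block diagonal and are bounded by Lemma 2(b). Up to the contraction $I-\frac23u_pu_p^\top$, the derivative in $A$ is the first matrix of Lemma 2(a), and those in $B$ and $C$ are of the second type. All have norm $\prec\eta^{j+1}$ after composition with the derivative of the array concerned. The other two modes are symmetric. ∎

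Lemma 2(a), applied to $U,V,W$, also shows that $(t_p)\mapsto(P_p\sum_{q\ne p}t_q)$ has norm $\prec\eta$ on the direct sum of the tangent spaces. So this norm is at most $\theta$ with high probability. The series then converges, and telescoping gives $P_pQ=a_p$. In particular $QK=U$.

The terms with $j>20/\varepsilon$ have total Frobenius norm at most $2rn^{-5}$. Lemmas 2 and 3 apply to the finitely many others. Put $Q_0=\sum_pG^1_p\otimes v_p\otimes w_p$, and note that
$$\Big\|Q_0-\sum_pa_p\Big\|\le\|U\|\,\|K\|\max_p\big||G_p^1|-1\big|\prec\eta.$$
Outside probability $O(n^{-10})$ we therefore have the following.

**(E1)** $\|Q-Q_0\|_{(k)}^2\le\theta^2(1+\Delta_k)$ for all $k\le m$, by Lemma 2(c).

**(E2)** Contracting $Q-a_p$ with $u_p$, $v_p$ or $w_p$ in the corresponding mode gives a matrix of norm at most $\theta$, by Lemma 2(b) and (d).

**(E3)** The matrices of Lemma 2(a) formed from $V,W$ have norm at most $\theta$. In particular $\|\Gamma-I\|\le\theta$.

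**(E4)** $\Pi$ has norm at most $\theta$ on $v_p\otimes w_p^\perp$ and on $v_p^\perp\otimes w_p$. Indeed, $K^\top$ has norm at most $\|W\|\max_{q\ne p}|\langle v_p,v_q\rangle|\prec\eta$ on the first space, and the second is symmetric.

**(E5)** $|Q_0\zeta|^2\le_k|K^\top\zeta|^2+C\Delta_ks$ for all $k\le m$, by Lemma 1 with $\Lambda=(2k+20)\log n$.

Define
$$e(\zeta)=|Q\zeta|^2-|\Pi\zeta|^2,\qquad\delta=1/28.$$
Use $|Q\zeta|^2\le_k(1+\theta)|Q_0\zeta|^2+(1+\theta^{-1})|(Q-Q_0)\zeta|^2$. Then (E1), (E3) and (E5) give $e(\zeta)\le_kC(\Delta_k+\theta)s$. For $C_0$ large,
$$e(\zeta)\le_k\delta\sqrt{\frac{m+1}{k+1}}\;s\qquad(0\le k\le m).\tag{9}$$

### D. Exact Boundedness

The rest of the proof is deterministic. All identities in it have degree $O(m)+O_\varepsilon(1)$.

*A bound vanishing at one factor.* Fix $p$. Decompose $y=y_1v_p+y'$ and $z=z_1w_p+z'$ orthogonally, and put
$$D_p=|y'|^2+|z'|^2,\qquad\zeta'=y'\otimes z',\qquad\zeta_1=y_1v_p\otimes z'+z_1y'\otimes w_p.$$
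We claim that
$$e(\zeta)\sqsubseteq\delta D_p.\tag{10}$$
Since $P_pQ=a_p$,
$$e(\zeta)=2y_1z_1Q(u_p,y',z')+e(\zeta_1+\zeta').$$
By (E2) the first term is $\sqsubseteq\theta D_p$. By (E2) and (E4), both $|Q\zeta_1|^2$ and $|\Pi\zeta_1|^2$ are $\sqsubseteq2\theta^2D_p$. Bounding the cross terms by $2\langle a,b\rangle\sqsubseteq\theta|a|^2+\theta^{-1}|b|^2$ gives
$$e(\zeta)\sqsubseteq(1+\theta)e(\zeta')+7\theta D_p.$$

To bound $e(\zeta')$ we combine all levels of (9). Let $s'=|y'|^2|z'|^2$ and
$$B_k=\binom mk(s')^k(1-s')^{m-k}.$$
On the spheres $1-s'=y_1^2+|y'|^2z_1^2$, so $0\sqsubseteq B_k$. Moreover $B_k$ contains the multiplier that (9) needs at level $k$. Therefore
$$e(\zeta')=\sum_kB_ke(\zeta')\sqsubseteq\delta\sum_kB_k\sqrt{\frac{m+1}{k+1}}\,s'\sqsubseteq\frac\delta2\sum_kB_k\Big(|y'|^2+\frac{m+1}{k+1}s'|z'|^2\Big).$$
Since $\sum_kB_k\frac{m+1}{k+1}s'=1-(1-s')^{m+1}\sqsubseteq1$, we get $e(\zeta')\sqsubseteq\delta D_p/2$. This proves (10) for large $n$.

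*Summing over the factors.* We use the $2\times2$ minors of $\zeta$, as in [20]. Define
$$(b\wedge X)_{ijk}=(b_iX_{jk}-b_jX_{ik})/\sqrt2,\qquad b_p=c_p\,(y-\langle y,v_p\rangle v_p).$$
From $y\wedge\zeta=0$ we obtain $\sum_pb_p\wedge\kappa_p=-y\wedge(\zeta-\Pi\zeta)$, whose squared norm is $\sqsubseteq\mathcal D$. On the other hand,
$$\langle b_p\wedge\kappa_p,b_q\wedge\kappa_q\rangle=\big(\langle b_p,b_q\rangle\langle v_p,v_q\rangle-\langle b_p,v_q\rangle\langle v_p,b_q\rangle\big)\langle w_p,w_q\rangle.$$
The diagonal terms equal $|b_p|^2$, and (E3) controls the others. Thus $(1-2\theta)\sum_p|b_p|^2\sqsubseteq\mathcal D$. Adding the same estimate for $z$ gives
$$\sum_pc_p^2D_p\sqsubseteq4\mathcal D.\tag{11}$$
The $c_q$ with $q\neq p$ are entries of $\Gamma^{-1}K^\top(\zeta_1+\zeta')$, so $\sum_{q\ne p}c_q^2\sqsubseteq2D_p$. With (11), this proves the second inequality of (6).

*Conclusion.* Let $\chi=\sum_{p\ne q}\Gamma_{pq}c_pc_q$. On the spheres,
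$$1-\chi=\mathcal D+\sum_pc_p^2,\qquad\pm\chi\sqsubseteq2\theta,\qquad\chi^2\sqsubseteq8r^2\mathcal D.$$
By (10), $e\sqsubseteq2\delta$. Together with (10) and (11), this gives $(1-\chi)e\sqsubseteq6\delta\mathcal D$.

Choose $J=O_\varepsilon(1)$ with $8r^2(2\theta)^{2J-2}\le1$, so that $\chi^{2J}\sqsubseteq\mathcal D$. The polynomial $g=(1+\chi)\sum_{j<J}\chi^{2j}$ satisfies $0\sqsubseteq g\sqsubseteq2$. Hence
$$e=g(1-\chi)e+\chi^{2J}e\sqsubseteq14\delta\mathcal D=\mathcal D/2.$$
Finally, on the spheres,
$$1-\langle Q,\xi\rangle=\tfrac12|x-Q\zeta|^2+\tfrac12(\mathcal D-e).$$
This proves Proposition 1. ∎

## V. Limits of Semidefinite Methods

We attach signs to the factors and view the relaxation's certificate as a PSD function of those signs. Following Lee, Raghavendra and Steurer [21], we replace this function by a low-degree square. Their degree bound is polynomial in the inverse error. We need a nearly logarithmic dependence, which we obtain after smoothing. Notation in this section is independent of Section IV.

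### A. Smoothed PSD Functions Are Nearly Squares

Identify a matrix function $f$ on $\{\pm1\}^r$ with its multilinear extension. Products such as $SS^\top$ are formed on the cube and then extended. Put
$$\|f\|_2^2=\mathbb E_\sigma\|f(\sigma)\|_F^2,\qquad \mathsf N_tf(\sigma)=f(e^{-t}\sigma).$$
The noise operator $\mathsf N_t$ averages $f$ over independent signs $\sigma'_p$ with means $e^{-t}\sigma_p$. It is a contraction and preserves positivity.

**Proposition 2:** Let $L\ge\max(2,\log M)$. There is $N\le CL\log^2L$ such that every $M\times M$ PSD function $P$ admits a matrix polynomial $S$ of degree at most $N$ with
$$\|\mathsf N_3P-SS^\top\|_2\le e^{-L}\|P\|_2.$$

*Proof:* Matrices $S$ may have any number of columns. Let
$$G_j(S,c)(\sigma)=\sum_{|B|=j}(\partial_BS)(c\sigma)\,(\partial_BS)(c\sigma)^\top,$$
where $B$ ranges over subsets of $\{1,\dots,r\}$. Parseval's identity for biased signs reads
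$$\mathsf N_t(SS^\top)=\sum_j(1-c^2)^jG_j(S,c),\qquad c=e^{-t}.\tag{12}$$
In particular, $\mathsf N_t$ preserves the convex cone $\Sigma_N=\{SS^\top:\deg S\le N\}$.

For $\delta\ge0$ and $a=(1+\delta)^{-1/2}$, define
$$\mathcal C(\delta)=\{\sigma\mapsto S(a\sigma)S(a\sigma)^\top:\ \|SS^\top\|_2\le1\}.$$
Then $\mathcal C(0)$ consists of all PSD functions of norm at most $1$. The Frobenius norm is monotone on PSD matrices, so (12) gives $\mathcal C(\delta)\subseteq\mathcal C(0)$.

*Step 1: Removing a smooth square.* We show that, for $h=\frac12\log(1+\delta)$,
$$\mathsf N_h\mathcal C(0)\subseteq\mathcal C(\delta)+\sqrt{2/3}\;\mathcal C(0).\tag{13}$$
For PSD matrices $A,B$ we have $\operatorname{tr}(A-B)^4\le\|A^2-B^2\|_F^2$, by the Powers–Størmer argument [22]. Namely, a unit eigenvector $v$ of $A-B$ with eigenvalue $\mu$ satisfies
$$|v^\top(A^2-B^2)v|=|\mu|\,v^\top(A+B)v\ge\mu^2,$$
and we square and sum over an eigenbasis.

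Let $P\in\mathcal C(0)$, let $S=P^{1/2}$ on the cube, and put $R=\mathsf N_hP-(\mathsf N_hS)^2$. This is the conditional variance of $S(\sigma')$ given $\sigma$. Hence $0\preceq R\preceq\mathsf N_hP$, and $R\preceq\mathbb E[(S(\sigma')-S(\sigma))^2\mid\sigma]$. Therefore
$$\|R\|_2^2\le\mathbb E\|P(\sigma')-P(\sigma)\|_F^2=2\|P\|_2^2-2\langle P,\mathsf N_hP\rangle\le2-2\|R\|_2^2.$$
The last step uses $\langle P,\mathsf N_hP\rangle\ge\|\mathsf N_hP\|_2^2\ge\|R\|_2^2$. This proves (13).

*Step 2: Increasing smoothness.* Let $\delta\le\delta'<\tau$ and $h=\frac12\log\frac{1+\tau}{1+\delta}$. For every integer $J\ge0$,
$$\mathsf N_h\mathcal C(\delta)\subseteq\Big(\frac{\tau-\delta}{\tau-\delta'}\Big)^J\mathcal C(\delta')+\Big(1-\frac\delta\tau\Big)^{J+1}\mathcal C(0).\tag{14}$$
Indeed, put $c=(1+\tau)^{-1/2}$. By (12), an element of the left side equals $\sum_j(a^2-c^2)^jG_j(S,c)$.

Let $\delta''\in\{0,\delta'\}$ and $b=(1+\delta'')^{-1/2}$. The part of this sum over an index set $I$ equals $S'(b\sigma)S'(b\sigma)^\top$, where $S'(\sigma)$ concatenates the matrices $(a^2-c^2)^{|B|/2}(\partial_BS)(c\sigma/b)$ with $|B|\in I$. Comparison with (12) at $c/b$ gives
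$$\|S'S'^\top\|_2\le\max_{j\in I}\Big(\frac{a^2-c^2}{1-c^2/b^2}\Big)^j\le\max_{j\in I}\Big(\frac{\tau-\delta}{\tau-\delta''}\Big)^j.$$
Taking $\delta''=\delta'$ for $j\le J$ and $\delta''=0$ for $j>J$ proves (14).

*Step 3: Truncation.* Set
$$\ell=\max(8,\lceil\log_2L\rceil),\qquad\gamma=10\cdot2^\ell,\qquad\delta_i=\frac{(2-1/\ell)^i}{\ell^22^\ell}\quad(0\le i\le\ell),$$
$$J_0=44\ell^2(\gamma+1),\qquad N=J_0+2\gamma.$$
Let $g(f)$ be the distance from $\mathsf N_2f$ to $\Sigma_N$. It is sublinear, is at most $\|f\|_2$, and does not increase under $\mathsf N_t$.

Bonami's inequality [23] states that $(\mathbb E\|S(\sigma/\sqrt3)\|_F^4)^{1/4}\le\|S\|_2$. The matrix case follows from the scalar one by Minkowski's inequality. In $\mathcal C(11)$ we have $a=1/(2\sqrt3)$ and $\|S\|_2^2\le\sqrt M$. Truncating $S$ at degree $N$ therefore changes $S(a\sigma)S(a\sigma)^\top$ by at most $2^{1-N}\sqrt M$ in norm.

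Apply (14) with $\delta=\delta_\ell\ge1/(2\ell^2)$, $\delta'=11$, $\tau=22$ and $J=J_0$. Here $h<2$, so
$$g(f)\le2^{J_0+1-N}\sqrt M+e^{-J_0/(44\ell^2)}\le e^{-\gamma}\qquad\text{for }f\in\mathcal C(\delta_\ell).\tag{15}$$

*Step 4: Combining the scales.* Define
$$A(\delta)=\max\Big\{1,\ \sup_{0\le t\le1,\ f\in\mathcal C(\delta)}e^{\gamma t}g(\mathsf N_tf)\Big\}.$$
Then $A(\delta)\le A(0)\le e^\gamma$, and $A(\delta_\ell)=1$ by (15). Below we apply an inclusion to $\mathsf N_t=\mathsf N_{t-h}\mathsf N_h$ when $t\ge h$. When $t<h$ we use the trivial bound $e^{\gamma h}$.

By (13),
$$A(0)\le e^{\gamma\delta_0/2}\big(A(\delta_0)+\sqrt{2/3}\,A(0)\big).$$
Since $e^{\gamma\delta_0/2}=e^{5/\ell^2}\le1.1$, this yields $A(0)\le11A(\delta_0)$.

Next use (14) with $(\delta,\delta',\tau)=(\delta_i,\delta_{i+1},\ell\delta_i)$. Its two ratios are $\ell/(\ell-1)$ and $(\ell-1)/\ell$, and its time is $h_i\le\ell2^i\delta_0/2$. For any $y\ge1$, a suitable $J$ gives
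$$\mathsf N_{h_i}\mathcal C(\delta_i)\subseteq y\,\mathcal C(\delta_{i+1})+y^{-1}\mathcal C(0).$$
Choosing $y^2=A(0)/A(\delta_{i+1})$, we obtain
$$A(\delta_i)\le2e^{\gamma h_i}\sqrt{A(\delta_{i+1})A(0)}.$$
Iterate over $i<\ell$, using $\sum_i2^{-i}\gamma h_i\le5$. The result is
$$\log A(0)\le\log44+5+(1-2^{-\ell})\log A(0).$$
Thus $\log A(0)<9\cdot2^\ell$. For $P\in\mathcal C(0)$ it follows that $g(\mathsf N_1P)<e^{-2^\ell}\le e^{-L}$. ∎

### B. Factoring the Relaxation

Let $\mathcal R^\circ$ be the polar of $\mathcal R$. Then $\|T\|_{\mathcal R}=\max_{Q\in\mathcal R^\circ}\langle Q,T\rangle$. Every $Q\in\mathcal R^\circ$ has $|\langle Q,\xi\rangle|\le1$ on $\mathcal A$, and hence $\|Q\|_F\le n^{3/2}$. The next lemma is the standard factorization [24] with a rescaling in the manner of [25].

**Lemma 4:** There are PSD matrices $P(Q)$ and $X(\xi)$ of size at most $M+1$, with $X$ measurable, such that for all $Q\in\mathcal R^\circ$ and $\xi\in\mathcal A$,
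$$1-\langle Q,\xi\rangle=\langle P(Q),X(\xi)\rangle,\qquad\operatorname{tr}P(Q)\le2,\qquad\operatorname{tr}X(\xi)\le M+1.$$

*Proof:* Restrict to the smallest face of the PSD cone containing the slice, so that the slice is strictly feasible. Let $X(\xi)$ be the feasible preimage of $\xi$ of least Frobenius norm, which is a semialgebraic function of $\xi$. Semidefinite duality writes $1-\langle Q,\xi\rangle$ as $\langle P(Q),X(\xi)\rangle$ plus a nonnegative constant. An extra $1\times1$ block absorbs the constant.

Compress both families to the span of the ranges of the $P(Q)$. Some finite average of the $P(Q)$ is now positive definite, so the $X(\xi)$ are bounded. Compress again to the span of their ranges. Let $\bar X$ maximize the determinant on their closed convex hull. First-order optimality gives $\operatorname{tr}(\bar X^{-1}X(\xi))\le M+1$, and we also have $\langle P(Q),\bar X\rangle\le2$. Change basis so that $\bar X=I$. ∎

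### C. Proof of Theorem 2

We first prove (5) in expectation. If $\log M>n$, this follows from $\|T\|_*\le n\|T\|_F$ and $\mathbb E\|T\|_F^2=|\lambda|^2$. Otherwise take $L=\log(8(M+1))$ and the corresponding $N\le C\log M\log^2n$ from Proposition 2. Put
$$R=\frac{n^{3/2}}{4e\sqrt{2N}}.$$
We claim that
$$\mathbb E\Big\|\sum_p\beta_pa_p\Big\|_{\mathcal R}\le Cn^{3/2}\log n\qquad\text{whenever }\beta\in[0,1]^r,\ |\beta|^2\le R.\tag{16}$$

*A low-degree estimate.* Let $\xi$ be uniform on $\mathcal A$. In the spirit of pseudo-calibration [26], bias the signs toward $\xi$ by setting
$$b_p(\xi)=\beta_p\operatorname{sign}\langle a_p,\xi\rangle.$$
Let $Y(\xi)$ be a Euclidean-valued function that does not depend on the factors. Define
$$W_k(Y)^2=\sum_{|B|=k}\Big|\mathbb E_\xi\Big[Y(\xi)\prod_{p\in B}b_p(\xi)\Big]\Big|^2.$$
By Cauchy–Schwarz, the degree-$k$ part of any function $f$ on the cube satisfies
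$$\big|\mathbb E_\xi\langle f^{=k}(b(\xi)),Y(\xi)\rangle\big|\le\|f\|_2\,W_k(Y).\tag{17}$$

Expand $W_k(Y)^2$ using an independent copy $\xi'=x'\otimes y'\otimes z'$, and average over the factors first. The mean of $\operatorname{sign}\langle a_p,\xi\rangle\operatorname{sign}\langle a_p,\xi'\rangle$ is
$$(2/\pi)^3\arcsin\langle x,x'\rangle\,\arcsin\langle y,y'\rangle\,\arcsin\langle z,z'\rangle,$$
which is at most $|\langle\xi,\xi'\rangle|$ in absolute value. Also $\mathbb E|\langle x,x'\rangle|^k\le(k/n)^{k/2}$. So for $k\le2N$,
$$\mathbb EW_k(Y)^2\le\sup|Y|^2\,\frac{R^k}{k!}\Big(\frac kn\Big)^{3k/2}\le4^{-k}\sup|Y|^2.\tag{18}$$

*A bounded polynomial.* Fix the factors. For each $\sigma\in\{\pm1\}^r$, choose $Q(\sigma)\in\mathcal R^\circ$ attaining $\|\sum_p\sigma_p\beta_pa_p\|_{\mathcal R}$. Let $P(\sigma)$ be its matrix from Lemma 4. Define
$$H(t)=\mathbb E_\xi\big\langle Q^{\le2N}(t\,b(\xi)),\xi\big\rangle=\sum_{k\le2N}H_kt^k,$$
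where the superscript denotes truncation in degree. Lemma 4, applied to $\pm\xi$, gives
$$1\mp H(e^{-3}t)=\mathbb E_\xi\big\langle(\mathsf N_3P)^{\le2N}(t\,b(\xi)),X(\pm\xi)\big\rangle.$$

By Proposition 2, $(\mathsf N_3P)^{\le2N}=SS^\top+E$ with $\deg E\le2N$ and $\|E\|_2\le2e^{-L}$. For $|t|\le1$, the point $t\,b(\xi)$ lies in $[-1,1]^r$. There the extension of $SS^\top$ is an average of PSD matrices, so its contribution is nonnegative. Bound the contribution of $E$ by (17) and (18), for both signs. Averaging over the factors, we get
$$\mathbb E\max_{|t|\le e^{-3}}|H(t)|\le1+8(M+1)e^{-L}=2.$$

With $Y(\xi)=\xi$, the same two estimates give $\mathbb E|H_k|\le n^{3/2}2^{-k}$. Discarding the terms above degree $k_0=\lceil2\log_2n\rceil$ thus changes the maximum by at most $1$ in expectation. Bernstein's inequality, $|f'(0)|\le\deg f\cdot\max_{[-1,1]}|f|$, now yields
$$\mathbb E|H_1|\le3e^3k_0.$$

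*The linear coefficient.* By rotation invariance, $\mathbb E_\xi[\xi\operatorname{sign}\langle a_p,\xi\rangle]=\nu^3a_p$, where $\nu=\mathbb E|x_1|\ge c/\sqrt n$. Therefore
$$H_1=\nu^3\sum_p\beta_p\big\langle\mathbb E_\sigma[\sigma_pQ(\sigma)],a_p\big\rangle=\nu^3\,\mathbb E_\sigma\Big\|\sum_p\sigma_p\beta_pa_p\Big\|_{\mathcal R}.$$
The $a_p$ are independent and symmetric, so (16) follows.

*General coefficients.* Let $\tau=|\lambda|/\sqrt R$. The terms with $\lambda_p>\tau$ contribute at most $|\lambda|^2/\tau=\sqrt R\,|\lambda|$. Apply (16) to the others, with $\beta_p=\lambda_p/\tau$. This gives
$$\mathbb E\|T\|_{\mathcal R}\le\Big(\sqrt R+\frac{Cn^{3/2}\log n}{\sqrt R}\Big)|\lambda|\le Cn^{3/4}N^{1/4}\log n\;|\lambda|,$$
which is (5) in expectation.

Replacing $a_p$ changes $\|T\|_{\mathcal R}$ by at most $2\lambda_p$. By the bounded differences inequality, $\|T\|_{\mathcal R}$ exceeds its mean by $n^{3/4}|\lambda|$ with probability at most $\exp(-n^{3/2}/2)$. ∎

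## VI. Conclusions

For random third-order tensors, the Lasserre relaxation of order $d$ of the measure program recovers about $n^{3/2}\sqrt d$ factors exactly, throughout the range $r\le n^{2-\varepsilon}$. Up to logarithmic factors, no semidefinite relaxation of the same size recovers more. In particular, rank $n^{3/2}$ is the limit of polynomial-size relaxations, again up to logarithms, although the measure program itself remains exact far beyond it.

The lower bound does not apply to the nonconvex reformulation in [1], whose observed performance remains unexplained. The exact logarithmic factors in the transition also remain open.
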